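# Inverse Linear Programming with Unknown Constraints: Algorithms and Nearly Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies inverse linear programming when both the objective and the constraints are unknown and depend on a context, and the training data record only optimal solutions. We ask how much time is needed, under an arbitrary distribution, to learn decisions whose expected excess cost and expected constraint violation are at most $\varepsilon$. For $m$ unknown inequalities with $p$ parameters each, we give two algorithms. Up to polynomial factors, they run in time $(m/\varepsilon)^{O(1/\sqrt\varepsilon)}$ and $\exp\big(O(\sqrt{p\log(m/\varepsilon)\log(1/\varepsilon)})\big)$. The first is polynomial for every fixed $\varepsilon$, is fully polynomial for standard-form programs, and extends to convex programs. In the worst case, statistical query algorithms cannot improve the first exponent by more than a factor $O(\log(1/\varepsilon))$, or the second by more than a constant factor. Under near-exponential hardness of learning with errors, the better of the two is nearly optimal among all algorithms. The lower bounds also apply to learning intersections of halfspaces with a margin.

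## 1 Introduction

Inverse linear programming observes the decisions of an optimizing agent and tries to prescribe good decisions in new situations. Sun, Liu and Li (2023) showed that, under a separability condition, optimal solutions can replace cost vectors as training data. Their maximum optimality margin method, like most of the theory, needs to know the constraints. But the capacities and rules that restrict an agent are often as hidden as its costs. Tan, Terekhov and Delong (2020) formulated the problem of learning all the coefficients together, and Sun et al. pointed out that this formulation is computationally impractical. In this paper we determine how much computation the problem requires.

We begin with the formulation. Given a context $z\in\mathbb R^d$ and a known polytope $X\subset\mathbb R^n$, the agent solves the linear program (LP)

$$
\begin{aligned}
\min_{x\in X}\quad & f_0(z,x)\\
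\text{s.t.}\quad & f_i(z,x)\le 0,\quad i=1,\dots,m,\\
& f_i(z,x)=0,\quad i=m+1,\dots,m+m'.
\end{aligned}\tag{1}
$$

Here

$$
f_i(z,x)=\langle w_i,\phi(z,x)\rangle,\qquad \phi(z,x)=\frac12\begin{pmatrix}x\\1\end{pmatrix}z^\top\in\mathbb R^{p},\qquad p=(n+1)d,
$$

and every $w_i$ is unknown. Thus the cost vector, the constraint matrix and the right-hand side are all unknown linear functions of $z$. The set $X$ collects the known constraints and may change from one instance to the next.

**Inverse LP with unknown constraints**

The training data $\{(z_t,X_t,x_t^*)\}_{t=1}^T$ are i.i.d. from an unknown distribution, where $x_t^*$ solves (1). No cost, slack, active set or infeasible point is observed. A policy $\pi$ maps $(z,X)$ to a point of $X$. Define the violation

$$
v(z,x)=\max\Big\{0,\ \max_{1\le i\le m}f_i(z,x),\ \max_{i>m}|f_i(z,x)|\Big\}.
$$

We use two performance measures, with expectations taken over a new sample.

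Estimate loss: $l_{\rm est}(\pi)=\mathbb E\,[f_0(z,\pi(z,X))-f_0(z,x^*)]$.

Violation loss: $l_{\rm vio}(\pi)=\mathbb E\,[v(z,\pi(z,X))]$.

A policy is *$\varepsilon$-accurate* if both losses are at most $\varepsilon$. A *learner* outputs such a policy with probability at least $2/3$. Its running time includes the time to evaluate the policy. Upper bounds omit a factor polynomial in the encoding length of one sample.

Our main result is that the complexity of the problem is governed by

$$
E=\min\Big\{\frac{\ln m}{\sqrt\varepsilon},\ \sqrt{p\ln m}\Big\}.\tag{2}
$$

Suppose that $\ln m$, $1/\varepsilon$ and $p/\ln m$ grow as fixed positive powers of a common parameter. Then time $\exp(E^{1+o(1)})$ suffices (Propositions 1 and 3). Under a lattice assumption, time $\exp(E^{1-\gamma})$ does not suffice for any $\gamma>0$ (Proposition 5). For statistical query algorithms the lower bound is unconditional and sharper (Proposition 4). Unknown equalities cost only a polynomial factor.

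We next review the related approaches.

**Learning the objective**

With known constraints, the objectives consistent with an observation form a convex cone. This underlies the online method of Bärmann et al. (2018), the margin method of Sun et al. (2023), and the recent optimal regret bounds of Sakaue (2026) and Gupta et al. (2026). With unknown constraints, the learner does not know which constraint stopped the agent. The consistent parameters then no longer form a convex set.

**Fitting the constraints**

Tan et al. (2020) apply local search to a non-convex bilevel program. Chou, Berenson and Ozay (2018) use integer programming to infer constraints from demonstrations with known costs. Jabbari et al. (2016) consider a fixed unknown polytope, a known objective and one known changing constraint. Their bounds scale with the number of edges of the polytope, or else require exponential time. They ask what can be done under a less demanding loss than exact prediction, and our results address this question. Using the convex hull of the observations (Jabbari et al., 2016; Lindner et al., 2024) is safe for a fixed polytope, but it can require exponentially many samples.

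**Learning polyhedra from labels**

The closest technical work concerns classification by an intersection of $m$ halfspaces in $\mathbb R^d$ with margin $\varepsilon$. Klivans and Servedio (2008) obtain the exponent $\log m/\sqrt\varepsilon$ up to logarithmic factors, and Patel and Vempala (2026) obtain $\sqrt{d\log m\log(1/\varepsilon)}$. We use the Chebyshev construction of the former and the random halfspace of the latter. Neither algorithm solves our problem. We have no negative examples, and we must optimize over what we learn, which moves the decision to points where a classifier has no guarantee.

On the other side, Klivans and Sherstov (2007, 2009) and Tiegel (2024) prove statistical query and cryptographic lower bounds. As Patel and Vempala note, these match their algorithm only up to factors logarithmic in $m$ and $1/\varepsilon$ in the exponent. Our lower bounds supply those factors.

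## 2 LP Feasibility and Main Algorithm

All norms are Euclidean, with matrices treated as vectors. We take $\varepsilon\in(0,1/2]$ and fix the scale of the problem as follows.

**Assumption 1 (Boundedness).** We have $\|z\|\le1$ and $\|w_i\|\le 1$ for all $i$, and $X$ lies in the unit ball.

This assumption is in force throughout, and it gives $|f_i|\le1$ on $X$. We do not assume nondegeneracy, a margin or a Slater point. Gradients are taken with respect to the decision variable.

The following lemma takes the place of the optimality condition that is used when the constraints are known. Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. For a polynomial $\omega(u)=\sum_j\omega_ju^j$, write $\|\omega\|_*=\sum_j2^{j/2}|\omega_j|$.

**Lemma 1.** *Let $m\ge1$, $k=\lceil\varepsilon^{-1/2}\ln(16m/\varepsilon)\rceil$ and $\omega(u)=\frac{\varepsilon}{4m}\mathsf T_k(1+2u)^2$. Then $\|\omega\|_*\le\frac{\varepsilon}{4m}81^k$. Moreover, for every feasible $x$ and every $y\in X$,*

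$$
\sum_{i=1}^m\omega(f_i(z,y))\,\nabla f_i(z,y)^\top(y-x)\ \ge\ \max_{1\le i\le m}f_i(z,y)_+-\frac{3\varepsilon}4 .\tag{3}
$$

The left-hand side is linear in the tensors $\sum_iw_i^{\otimes j}$. Its coefficients depend only on $z$, the proposal $y$ and the observation $x$. We can therefore control it without ever assigning an observation to a constraint.

### 2.1 Feasibility-driven perceptron

Define the kernel

$$
\Gamma(z,y;z',y')=\frac{\nabla\phi(z,y)^\top\nabla\phi(z',y')}{2-\langle\phi(z,y),\phi(z',y')\rangle}=\frac{z^\top z'}{8-(z^\top z')(1+y^\top y')}\,I_n .
$$

**Algorithm 1: Feasibility-driven perceptron**

For $t=1,\dots,T$:

1. Define the vector field
$$F_t(z,y)=\sum_{s<t}\frac1s\sum_{j=1}^s\Gamma(z,y;z_s,y_{s,j})\,(y_{s,j}-x_s^*).$$
2. Given $(z_t,X_t)$, set $y_{t,1}=\operatorname{Proj}_{X_t}(0)$ and, for $j=1,\dots,t$,
$$y_{t,j+1}=\operatorname{Proj}_{X_t}\Big(y_{t,j}-\frac{2}{5t}F_t(z_t,y_{t,j})\Big).$$
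3. Prescribe $\hat x_t=\frac1t\sum_{j=1}^ty_{t,j}$, and then observe $x_t^*$.

Let $\pi_t$ be the policy that performs steps 2 and 3 with the field $F_t$. Output $\bar\pi=\frac1T\sum_t\pi_t$.

Each vector may be rounded with error at most $1/(10t^2)$ before it is projected. This keeps all encoding lengths polynomial, so the running time is polynomial in $T$.

### 2.2 Interpreting the algorithm

The field $F_t$ plays the role of the gradient of a penalized objective. It need not be the gradient of a convex function, so step 2 need not converge. We only need $F_t(z_t,y_{t,j})^\top(y_{t,j}-x)$ to be bounded above on average over $j$, for every $x\in X_t$. Projected steps achieve this for any bounded field. Convexity is used only for the true program, when we average the iterates.

The update is an instance of defensive forecasting (Vovk, Takemura and Shafer, 2005), in the vector-valued form of Farina and Perdomo (2026). The denominator of $\Gamma$ comes from Shalev-Shwartz, Shamir and Sridharan (2011). Lemma 1 is what converts the resulting calibration guarantee into feasibility. The algorithm does not need to know $m$, $m'$ or $\varepsilon$.

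## 3 Theoretical Analysis

We give two upper bounds and then the lower bounds. All proofs are in Appendix A.

### 3.1 Dimension-free bound

**Proposition 1.** *Let $k$ be as in Lemma 1. For every sequence of instances with feasible observations $x_t^*$, Algorithm 1 satisfies*

$$
\frac1T\sum_{t=1}^T\big(f_0(z_t,\hat x_t)-f_0(z_t,x_t^*)\big)\le\frac8{\sqrt T},\qquad
\frac1T\sum_{t=1}^Tv(z_t,\hat x_t)\le\frac{3\varepsilon}4+\frac{2\varepsilon\,81^k}{\sqrt T}+\frac{\sqrt{10m'}}{T^{1/4}}.
$$

*For i.i.d. data, $\bar\pi$ is $\varepsilon$-accurate with probability at least $1-\delta$ when*

$$
T\ge C\Big(81^{2k}+\frac{m'^2}{\varepsilon^4}+\frac{\ln(2/\delta)}{\varepsilon^2}\Big),
$$

*where $C$ is an absolute constant. If $m=0$, the terms involving $k$ are absent.*

Since $81^{2k}=(m/\varepsilon)^{O(1/\sqrt\varepsilon)}$, learning takes polynomial time at every fixed accuracy, and the sample size does not depend on $n$ or $d$. A standard-form LP with unknown $(A,b,c)$ has $m=0$. In that case the time is also polynomial in $1/\varepsilon$.

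The proof uses little about $\phi$. The bounds hold, with the first expression for $\Gamma$, for any known differentiable feature map with $\|\phi\|\le1$ and $\|\nabla\phi\|_{\rm op}\le1$. It suffices that $X$ is compact and convex, that $f_0,\dots,f_m$ are convex in $x$, and that the equalities are affine. This covers nonlinear convex programs, a direction raised by Sun et al. (2023).

A slightly infeasible decision can cost less than the optimum, so $l_{\rm est}$ allows some cancellation. A bound on the dual solution limits this effect.

**Proposition 2.** *Suppose that $\Lambda,\sigma\ge0$ and that, almost surely,*

$$
f_0(z,y)-f_0(z,x^*)+\Lambda v(z,y)\ge\sigma\|y-x^*\|\quad\text{for all }y\in X.\tag{4}
$$

*Then every $\varepsilon$-accurate policy satisfies*

$$
\mathbb E\,|f_0(z,\pi(z,X))-f_0(z,x^*)|\le(1+2\Lambda)\varepsilon,\qquad \sigma\,\mathbb E\|\pi(z,X)-x^*\|\le(1+\Lambda)\varepsilon .
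$$

By LP duality, (4) holds with $\sigma=0$ whenever the unknown constraints have optimal multipliers of $\ell_1$ norm at most $\Lambda$. A positive $\sigma$ is an optimality margin, and it gives recovery of the solution itself.

### 3.2 Subexponential bound at high accuracy

Proposition 1 becomes exponential in $p$ once $\varepsilon$ is about $p^{-2}$. Our second algorithm is subexponential in $p$ when $m$ and $1/\varepsilon$ are any polynomials in $p$. It also returns explicit constraints. We write each equality as two inequalities, so that $m'=0$, and we assume $m\ge1$. Set

$$
\eta=\frac\varepsilon8,\quad \mu=\frac\eta m,\quad M=\Bigg\lceil\sqrt{\frac{p\ln(2/\eta)}{\ln(1/\mu)}}\Bigg\rceil,\quad a=\Big(\frac\eta2\Big)^{p/M},\quad\alpha=\frac{\mu a}2,\quad B=\Big\lceil\frac4{\alpha\eta^2}\Big\rceil .
$$

For a finite set $W\subset\mathbb R^p$ of *cuts*, let $R_W(z)=\{y:\langle w,\phi(z,y)\rangle\le2\eta\text{ for all }w\in W\}$. Consider the convex quadratic program

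$$
\min_{y_t\in X_t\cap R_W(z_t),\ t\le T}\ \ \|\Delta\|^2+\frac{\eta^2}T\sum_{t=1}^T\|y_t\|^2,\qquad \Delta=\frac1T\sum_{t=1}^T(y_t-x_t^*)z_t^\top.\tag{5}
$$

Its first term matches feature averages, as in Abbeel and Ng (2004). Below, rounding means rounding each entry to the nearest multiple of $\eta/p$.

**Algorithm 2: Constraint generation**

Start with $W=\emptyset$.

1. Solve (5) to obtain $y_1,\dots,y_T$ and $\Delta$.
2. Perform the following trial $\lceil4\mu^{-M}a^{-1}\ln(2(B+1)/\delta)\rceil$ times.
   - Draw $t_1,\dots,t_M\in\{1,\dots,T\}$ and $j\in\{0,\dots,M-1\}$ independently and uniformly.
   - Sample $w$ nearly uniformly from the following set and round it. The trial is abandoned if the sampler described in Appendix A.4 fails.
$$K_j=\big\{w:\ \|w\|\le2,\ \ \langle w,\phi(z_t,x_t^*)\rangle\le\eta\ \ \forall t,\ \ \langle w,\phi(z_{t_s},y_{t_s})\rangle\ge4\eta\ \ \forall s\le j\big\}.$$
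   - Accept $w$ if $\|w\|\le3$, if $\langle w,\phi(z_t,x_t^*)\rangle\le2\eta$ for all $t$, and if $\langle w,\phi(z_t,y_t)\rangle\ge3\eta$ for at least $\alpha T$ indices $t$.
3. If some $w$ was accepted, add one such $w$ to $W$ and return to step 1.
4. Otherwise round $\Delta/\eta^2$ to obtain $\hat\Theta$, and output
$$\pi(z,X)=\arg\min\big\{(\hat\Theta z)^\top y+\tfrac12\|y\|^2:\ y\in X\cap R_W(z)\big\}.$$
If this feasible set is empty, the policy returns $\operatorname{Proj}_X(0)$.

**Proposition 3.** *With $T=\lceil C\eta^{-2}(Bp\ln(p/\eta)+\ln(2/\delta))\rceil$ samples, where $C$ is an absolute constant, Algorithm 2 outputs an $\varepsilon$-accurate policy with probability at least $1-\delta$. Its running time is*

$$
\operatorname{poly}\big(p,m/\varepsilon,\log(1/\delta)\big)\cdot\exp\Big(O\big(\sqrt{p\log(m/\varepsilon)\log(1/\varepsilon)}\big)\Big).
$$

Step 2 adapts the weak learner of Patel and Vempala (2026), with our own proposals in place of negative examples. Hanneke et al. (2018) also refine a model against its own outputs, but they have an oracle that identifies invalid ones. We do not need to know whether an accepted cut removes truly infeasible points. Every accepted cut raises the value of (5), which bounds the number of cuts. When no cut is found, the proposals are nearly feasible with high probability.

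### 3.3 Lower bounds

The lower bounds apply to policies of any form. They rest on a method for computing a hard Boolean function with an LP.

Consider a family of functions $h_s:\Xi\to\{0,1\}$. An *$(r,N,q,\kappa)$-sketch* of the family consists of vectors $u_i(\xi),u_i'(s)\in\{0,\dots,q-1\}^N$, for $i=1,\dots,r$, with the following property. Let

$$
J(\xi,s)=\big(u_i(\xi)^\top u_i'(s)\big)_{i=1}^r\in\mathbb Z^r .
$$

Whenever $h_s(\xi)\ne h_s(\xi')$, the vectors $J(\xi,s)$ and $J(\xi',s)$ differ in at least $\kappa r$ coordinates.

**Lemma 2.** *Given such a sketch, let $\rho=\kappa/(512q^4N^2)$, $n=1$, $X=[-1,\rho]$ and $d=r(N+1)^2+1$. There are contexts $z(\xi)\in\mathbb R^d$ and an objective, both independent of $s$, with the following property. For each $s$ there are at most $(Nq^2)^r$ inequalities under which the unique optimal solution is $x^*=\rho\,h_s(\xi)$.*

*For any distribution of $\xi$ and any $\varepsilon\le\rho/400$, thresholding an $\varepsilon$-accurate policy at $\rho/2$ predicts $h_s$ with error at most $1/10$.*

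The key point is that $\rho$ does not depend on $r$. Error-correcting codes sketch a parity on $\Omega(rN)$ bits with constant $q$ and $\kappa$. We can therefore increase the hardness by adding constraints while keeping the accuracy fixed.

This use of codes comes from the Merlin–Arthur protocol for inner product of Aaronson and Wigderson (2009). It was developed in fine-grained complexity by Rubinstein (2018), Chen (2018), and Abboud and Ron-Zewi (2024). Quadratic liftings are also used by Klivans and Sherstov (2009) and Tiegel (2024).

A *statistical query* learner (Kearns, 1998) sees the data only through expectations of $[-1,1]$-valued functions, each returned with error at most $\tau$. Its *cost* is the number of queries divided by $\tau^2$.

**Proposition 4.** *There are absolute constants $c,C>0$ such that the following holds. Let $\varepsilon\le c$, $m\ge\varepsilon^{-C}$, $d\ge\ln m$ and $n=1$, so that $p=2d$.*

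*(a) Every statistical query learner has cost at least*

$$
\exp\Bigg(c\min\Bigg\{\frac{\ln m}{\sqrt\varepsilon\,\ln(1/\varepsilon)},\ \sqrt{\frac{p\ln m}{\ln(1/\varepsilon)}}\Bigg\}\Bigg).
$$

*(b) If also $\varepsilon\le p^{-8}$, its cost is at least $\exp\big(c\sqrt{p\ln m\ln(1/\varepsilon)}\big)$.*

For large $p$, part (a) gives $m^{\Omega(1/(\sqrt\varepsilon\log(1/\varepsilon)))}$, against the upper bound $m^{O(1/\sqrt\varepsilon)}$ of Proposition 1. Part (b) matches Proposition 3 up to a constant factor in the exponent.

To cover all algorithms, we use the learning with errors (LWE) problem of Regev (2009).

**Assumption 2 (Near-exponential LWE).** There are moduli $8\le Q(L)\le L^{O(1)}$ and error distributions on the integers in $[-Q/8,Q/8]$ with the following property. Let the secret $s$ be uniform in $\mathbb Z_Q^L$. For no $\zeta>0$ can an algorithm running in time $\exp(L^{1-\zeta})$ distinguish, with advantage $1/2$ for all large $L$, between the following two sources:

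- independent samples $(g,\ g^\top s+e \bmod Q)$, where $g$ is uniform in $\mathbb Z_Q^L$ and $e$ is a fresh error;
- independent uniform samples from $\mathbb Z_Q^{L+1}$.

A standard candidate takes $Q\approx L^2$ and truncated discrete Gaussian errors of width $2\sqrt L$. The best known attacks on it take time exponential in $L$.

**Proposition 5.** *Suppose that Assumption 2 holds, fix $\gamma\in(0,1/2)$, and let $n=1$.*

*(a) Fix $a_1,a_2>0$ and $a_3>a_1$. Let $\ln m=\Theta(K^{a_1})$, $1/\varepsilon=\Theta(K^{a_2})$ and $p=\Theta(K^{a_3})$, and define $E$ by (2). No learner runs in time $\exp(E^{1-\gamma})$ for all large $K$.*

*(b) There is a constant $C$ such that, for $m=1/\varepsilon=p^C$, no learner runs in time $\exp(p^{1/2-\gamma})$ for all large $p$.*

Our algorithms take time $\exp(E^{1+o(1)})$ in the setting of (a) and $\exp(O(\sqrt p\log p))$ in the setting of (b). The obstacle is computational. The hard instances come from finite families, and exhaustive search learns them from $\operatorname{poly}(p,1/\varepsilon)$ samples.

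## 4 Discussions

When the constraints are known, an LP can be put in standard form at no cost. When they are unknown, the form of the data matters. Suppose the slacks $-f_i(z,x^*)$ are recorded. Append them to the decision, restrict them to $[0,1]$, and append a constant to the context. The unknown inequalities become unknown equalities, and restoring Assumption 1 costs a factor $O(\sqrt m)$ in accuracy. Proposition 1 then gives time $\operatorname{poly}(p,m,1/\varepsilon)$. Without the slacks, Proposition 5(b) rules this out under Assumption 2.

The hard instances are simple in other respects. They have one variable and a known objective, only the right-hand sides are unknown, and exactly one constraint is active at the optimum. The context is not essential either. One can move $z$ into the decision vector and fix its value through $X$. This gives a single unknown polyhedron and changes only absolute constants.

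The lower bounds also apply to classification. In the proof of Lemma 2, the contexts with $h_s=1$ are separated from the others by an intersection of halfspaces with margin at least $\rho/2$. Propositions 4 and 5 therefore hold for learning intersections of $m$ halfspaces in $\mathbb R^d$, with margin $\varepsilon$, to error $1/10$. In particular, in the range of Proposition 4(b), no statistical query algorithm improves the exponent of Patel and Vempala (2026) by more than a constant factor.

**Concluding remarks.** Near-feasible and near-optimal decisions can be learned from optimal solutions alone, with both the objective and the constraints unknown, and the exponent (2) describes the time required. A factor $\log(1/\varepsilon)$ remains between the exponents in Propositions 1 and 4(a). Our lower bounds need many constraints, so they leave open the case of constant $m$. Integer programs, for which averaging decisions is not allowed, also remain open.

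## Appendix A: Proofs

### A.1 Proof of Lemma 1

The norm $\|\cdot\|_*$ is submultiplicative, and $\|1+2u\|_*<4$. The recurrence $\mathsf T_{k+1}(x)=2x\mathsf T_k(x)-\mathsf T_{k-1}(x)$ then gives $\|\mathsf T_k(1+2u)\|_*\le9^k$ by induction. This proves the norm bound.

The polynomial $\omega$ is nonnegative, and it is at most $\varepsilon/(4m)$ on $[-1,0]$. For $x\ge1$ we have $\mathsf T_k(x)\ge\frac12(x+\sqrt{x^2-1})^k$. Hence, for $u\ge\varepsilon/2$,

$$
\mathsf T_k(1+2u)^2\ge\tfrac14(1+\sqrt{2\varepsilon})^{2k}\ge\tfrac14e^{k\sqrt\varepsilon}\ge4m/\varepsilon,
$$

so $\omega(u)\ge1$.

Write $u_i=f_i(z,y)\in[-1,1]$. Convexity and the feasibility of $x$ give $\nabla f_i(z,y)^\top(y-x)\ge u_i$. The left-hand side of (3) is therefore at least $\sum_i\omega(u_i)u_i$. The negative terms of this sum add up to at least $-\varepsilon/4$. If $\max_iu_i\ge\varepsilon/2$, the sum is at least $\max_iu_i-\varepsilon/4$. Otherwise it is at least $-\varepsilon/4\ge\max_i(u_i)_+-3\varepsilon/4$. ∎

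### A.2 Proof of Proposition 1

We first prove a bound that holds for every polynomial.

**Lemma 3.** *Let $\|w\|\le1$ and $f=\langle w,\phi\rangle$. For every polynomial $\omega$, Algorithm 1 satisfies*

$$
\sum_{t=1}^T\frac1t\sum_{j=1}^t\omega(f(z_t,y_{t,j}))\,\nabla f(z_t,y_{t,j})^\top(y_{t,j}-x_t^*)\le5\sqrt{2T}\,\|\omega\|_* .
$$

*Proof.* Define a linear map from $\mathbb R^n$ to the Hilbert space $\bigoplus_{i\ge0}(\mathbb R^p)^{\otimes(i+1)}$ by

$$
\psi(z,y)h=\bigoplus_{i\ge0}2^{-(i+1)/2}\,\phi(z,y)^{\otimes i}\otimes\big(\nabla\phi(z,y)h\big).
$$

Its operator norm is at most $1$. Summing a geometric series gives $\psi(z,y)^\top\psi(z',y')=\Gamma(z,y;z',y')$. Put

$$
g_t=\frac1t\sum_{j=1}^t\psi(z_t,y_{t,j})(y_{t,j}-x_t^*),\qquad\theta_t=\sum_{s<t}g_s .
$$

Then $\|g_t\|\le2$ and $F_t(z,y)=\psi(z,y)^\top\theta_t$.

We show by induction that $\|\theta_t\|^2\le25(t-1)$. This is clear for $t=1$. Let $\beta=2/(5t)$. Rounding in step 2 amounts to replacing $F_t(z_t,y_{t,j})$ by a vector $\tilde F_j$ within distance $1/(4t)$ of it. By the induction hypothesis, $\|\tilde F_j\|\le5\sqrt{t-1}+1/(4t)\le5\sqrt t$. Since projection is nonexpansive and $x_t^*\in X_t$,

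$$
\tilde F_j^\top(y_{t,j}-x_t^*)\le\frac{\|y_{t,j}-x_t^*\|^2-\|y_{t,j+1}-x_t^*\|^2}{2\beta}+\frac\beta2\|\tilde F_j\|^2 .
$$

The sum over $j\le t$ is at most $2/\beta+25\beta t^2/2=10t$. Accounting for the rounding, $\langle\theta_t,g_t\rangle\le10+\frac12$. Therefore

$$
\|\theta_{t+1}\|^2=\|\theta_t\|^2+2\langle\theta_t,g_t\rangle+\|g_t\|^2\le25(t-1)+21+4=25t .
$$

Finally, let $\theta^*=\bigoplus_i2^{(i+1)/2}\omega_iw^{\otimes(i+1)}$, so that $\|\theta^*\|\le\sqrt2\|\omega\|_*$. The sum in the lemma equals $\langle\theta^*,\theta_{T+1}\rangle$, and the Cauchy–Schwarz inequality completes the proof. ∎

We apply Lemma 3 three times. Each time, Jensen's inequality passes from the iterates to their average $\hat x_t$.

For the objective, take $f=f_0$ and $\omega=1$. Convexity gives

$$
\sum_t\big(f_0(z_t,\hat x_t)-f_0(z_t,x_t^*)\big)\le5\sqrt{2T}\le8\sqrt T .
$$

For the inequalities, take $\omega$ from Lemma 1 and sum over $i=1,\dots,m$. By (3),

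$$
\sum_t\max_{1\le i\le m}f_i(z_t,\hat x_t)_+\le\frac{3\varepsilon T}4+5\sqrt{2T}\,\frac\varepsilon4\,81^k\le\frac{3\varepsilon T}4+2\varepsilon\,81^k\sqrt T .
$$

For an equality, take $\omega(u)=u$. Since $f_i$ is affine and vanishes at $x_t^*$, the summand in Lemma 3 is $f_i(z_t,y_{t,j})^2$. Hence $\sum_t\sum_{i>m}f_i(z_t,\hat x_t)^2\le10m'\sqrt T$. By the Cauchy–Schwarz inequality,

$$
\frac1T\sum_t\max_{i>m}|f_i(z_t,\hat x_t)|\le\sqrt{10m'}\,T^{-1/4}.
$$

These three bounds prove the first claim.

For i.i.d. data, $\pi_t$ depends only on the first $t-1$ samples. For either loss, the difference between the expected loss of $\pi_t$ and its realized loss in round $t$ is a martingale difference bounded by $4$. By Azuma's inequality, both average differences are $O(\sqrt{\ln(2/\delta)/T})$ with probability at least $1-\delta$. Both losses are convex in the policy, so the same bounds hold for $\bar\pi$. The stated choice of $T$ makes them at most $\varepsilon$. ∎

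### A.3 Proof of Proposition 2

Let $D=f_0(z,\pi(z,X))-f_0(z,x^*)$. By (4), $(-D)_+\le\Lambda v(z,\pi(z,X))$. Taking expectations in $|D|=D+2(-D)_+$ gives the first bound. Taking expectations in (4) at $y=\pi(z,X)$ gives the second. ∎

### A.4 Proof of Proposition 3

We use the following sampling result.

**Theorem 1 (Lovász and Vempala, 2006).** *Suppose a convex body in $\mathbb R^p$ is given by a membership oracle, contains a given ball of radius $r$, and lies in a ball of radius $R$. One can sample within total variation distance $\nu$ of its uniform distribution in time $\operatorname{poly}(p,R/r,\log(1/\nu))$.*

In each trial, we tighten every inequality defining $K_j$ by $\eta/2$ and run the ellipsoid method on the resulting set. We run it long enough to find a point whenever that set contains a ball of radius $\eta/2$. If no point is found, the trial is abandoned. Otherwise the point is the center of a ball of radius $\eta/2$ in $K_j$, and we apply Theorem 1 with $\nu=a/4$.

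*The number of cuts.* The observations $(x_t^*)$ are always feasible for (5), so its value stays in $[0,\eta^2]$. Let $(y_t)$ and $(y_t')$ be the solutions before and after a cut $w$ is added. By the optimality of $(y_t)$ and strong convexity, the value increases by at least $\frac{\eta^2}T\sum_t\|y_t'-y_t\|^2$.

The function $\langle w,\phi(z_t,\cdot)\rangle$ is $\frac32$-Lipschitz. For at least $\alpha T$ indices it falls from at least $3\eta$ to at most $2\eta$, so $\|y_t'-y_t\|\ge\eta/2$ for these indices. Each cut thus raises the value by at least $\alpha\eta^4/4$, and at most $B$ cuts are added.

*Finding a cut.* Suppose that for some $i\ge1$ the set $G=\{t:f_i(z_t,y_t)\ge5\eta\}$ has at least $\mu T$ elements. With probability at least $\mu^M$, all of $t_1,\dots,t_M$ lie in $G$. Condition on this event, under which they are independent and uniform in $G$.

Each of the sets $K_0\supseteq\dots\supseteq K_M$ contains the ball of radius $\eta$ about $w_i$. The tightened sets contain the ball of radius $\eta/2$ about $w_i$, so the trial is not abandoned. Since $K_0$ lies in a ball of radius $2$, the AM–GM inequality gives

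$$
\frac1M\sum_{j=0}^{M-1}\frac{\operatorname{vol}K_{j+1}}{\operatorname{vol}K_j}\ge\Big(\frac{\operatorname{vol}K_M}{\operatorname{vol}K_0}\Big)^{1/M}\ge a .
$$

Let $\chi(w)$ be the fraction of $t\in G$ with $\langle w,\phi(z_t,y_t)\rangle\ge4\eta$. Given $t_1,\dots,t_j$, the expectation of $\operatorname{vol}K_{j+1}/\operatorname{vol}K_j$ equals the mean of $\chi$ over $K_j$. With exact sampling we would therefore have $\mathbb E\chi(w)\ge a$, and hence $\mathbb P(\chi(w)\ge a/2)\ge a/2$. With approximate sampling, the event that $w\in K_j$ and $\chi(w)\ge a/2$ has probability at least $a/4$.

Rounding moves $w$ by at most $\eta$, so such a $w$ is accepted. Each trial thus succeeds with probability at least $\mu^Ma/4$. Step 2 is executed at most $B+1$ times. With probability at least $1-\delta/2$, the algorithm therefore stops only when no such set $G$ exists. In that case

$$
\frac1T\sum_tv(z_t,y_t)\le5\eta+m\mu=6\eta .
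$$

*The training losses.* The gradient of the objective of (5) in $y_t$ is $\frac2T(\Delta z_t+\eta^2y_t)$. Hence $y_t$ is the projection of $-\Delta z_t/\eta^2$ onto $X_t\cap R_W(z_t)$. The output $\pi(z_t,X_t)$ is the projection of $-\hat\Theta z_t$ onto the same set, so it is within $\eta$ of $y_t$.

Since $\|\Delta\|\le\eta$, the average excess cost of $(y_t)$ is at most $\eta/2$. Each $f_i$ is $\frac12$-Lipschitz. Both training losses of $\pi$ are therefore at most $7\eta$.

*Generalization and running time.* The output is specified by at most $B+1$ grid vectors, each of dimension at most $p$ and norm at most $2/\eta$. The logarithm of the number of possible outputs is thus $O(Bp\ln(p/\eta))$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ every such policy has expected losses within $\eta$ of its training losses. This gives accuracy $8\eta=\varepsilon$.

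Let $H=\sqrt{p\ln(2/\eta)\ln(1/\mu)}$. Then $1/a\le e^H$ and $\mu^{-M}\le e^H/\mu$. The quantities $B$ and $T$ and the number of trials therefore obey the stated time bound. Each convex quadratic program and each trial takes time polynomial in these quantities. ∎

### A.5 Proof of Lemma 2

Let $b_1=\lceil q\sqrt N\rceil$ and $b_2=\lceil\sqrt r\rceil$. The set $\mathcal J_s=\{J(\xi,s):h_s(\xi)=0\}$ lies in $\{0,\dots,Nq^2-1\}^r$. For $j\in\mathcal J_s$, put

$$
\tilde u_i=(u_i(\xi),\,b_1),\qquad \tilde u_i'=(u_i'(s),\,-j_i/b_1).
$$

Both vectors have squared norm at most $2b_1^2$, and their inner product is $J_i(\xi,s)-j_i$. Define

$$
z(\xi)=\Big(\frac12,\ \frac1{4b_1^2b_2}\bigoplus_{i=1}^r\tilde u_i\otimes\tilde u_i\Big),\qquad
\beta_j=\Big(0,\ \frac1{2b_1^2b_2}\bigoplus_{i=1}^r\tilde u_i'\otimes\tilde u_i'\Big).
$$

These have norm at most $1$, and

$$
\beta_j^\top z(\xi)=\frac{\|J(\xi,s)-j\|^2}{8b_1^4b_2^2},\qquad 8b_1^4b_2^2\le512q^4N^2r .
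$$

If $h_s(\xi)=0$, this value is zero for exactly one $j\in\mathcal J_s$ and positive for the others. If $h_s(\xi)=1$, the sketch property makes it at least $\rho$ for every $j\in\mathcal J_s$.

Let $w_0$ have rows $-e_1^\top$ and $0$. For $j\in\mathcal J_s$, let $w_j$ have rows $e_1^\top/2$ and $-\beta_j^\top/2$. Assumption 1 holds, and

$$
f_0(z(\xi),x)=-x/4,\qquad f_j(z(\xi),x)=\big(x-2\beta_j^\top z(\xi)\big)/8 .
$$

The unique optimum over $X=[-1,\rho]$ is therefore $x^*=\rho h_s(\xi)$. On $X$, the violation equals $(x-x^*)_+/8$. If $\hat x$ is the decision of an $\varepsilon$-accurate policy, then

$$
\mathbb E|\hat x-x^*|=\mathbb E(x^*-\hat x)+2\,\mathbb E(\hat x-x^*)_+\le4\varepsilon+16\varepsilon .
$$

By Markov's inequality, thresholding at $\rho/2$ errs with probability at most $40\varepsilon/\rho\le1/10$. ∎

Larger values of $m$ and $d$ are obtained by adding redundant constraints and zero coordinates. Below we use $r(N+1)^2+1\le5rN^2$.

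### A.6 Proof of Proposition 4

The next lemma is the orthogonality argument of Blum et al. (1994).

**Lemma 4.** *Suppose that $S$ Boolean functions $h_s(\xi)$ are pairwise independent under a distribution of $\xi$, with common mean $\nu\in[1/3,1/2]$. A statistical query algorithm that learns each of them to error $1/10$, with probability at least $2/3$, has cost at least $2S/3-19$.*

*Proof.* Define the null value of a query $g(\xi,y)$ to be its expectation when $y$ is an independent Bernoulli variable with mean $\nu$. Its value under $h_s$ differs from the null value by

$$
D_s=\mathbb E\big[(g(\xi,1)-g(\xi,0))(h_s(\xi)-\nu)\big].
$$

The functions $h_s-\nu$ are orthogonal and have norm at most $1/2$. Bessel's inequality gives $\sum_sD_s^2\le1$.

Let the oracle return the null value whenever that is a valid answer. Fix the algorithm's randomness, and consider the run in which every answer is null. Each answer is invalid for at most $\tau^{-2}$ targets. The classifier output by this run has null error at least $1/3$. Applying the same inequality to its error, we see that it has error at most $1/10$ for at most $(30/7)^2<19$ targets. The number of targets on which the algorithm succeeds is thus at most its cost plus $19$. Averaging over the randomness proves the lemma. ∎

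We build the sketches from codes. Let $\mathcal C$ be a linear code over a finite field $\mathbb F$, of length $r'$ and dimension $k'$. Suppose that every nonzero linear combination of coordinatewise products of two codewords has weight at least $r'/2$. Choose a systematic encoder $\mathrm{Enc}$. For $\xi,s\in\mathbb F^{N'\times k'}$ with rows $\xi_i,s_i$, let

$$
U(\xi,s)=\sum_{i=1}^{N'}\mathrm{Enc}(\xi_i)\odot\mathrm{Enc}(s_i),
$$

where $\odot$ is the coordinatewise product. Each coordinate of $U$ is an inner product of length $N'$, and the systematic coordinates sum to $\langle\xi,s\rangle$. Therefore

$$
\langle\xi,s\rangle\ne\langle\xi',s\rangle\ \Longrightarrow\ U(\xi,s)\text{ and }U(\xi',s)\text{ differ in at least }r'/2\text{ coordinates}.\tag{6}
$$

In both parts $\xi$ is uniform. Write $\lambda=\ln(1/\varepsilon)$ and $r_0=(\ln m)/\lambda$. Then $r_0\ge C$ and $d/r_0\ge\lambda$, so both quantities can be assumed large.

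*Part (a).* We use the following case of a result on towers of function fields.

**Theorem 2 (Garcia and Stichtenoth, 1996).** *For every $h\ge1$, there is a function field over $\mathbb F_{256}$ with genus at most $16^h$ and more than $15\cdot16^h$ rational places.*

Let $r'=15\cdot16^h$. Fix a rational place $P$, and evaluate the Riemann–Roch space $\mathcal L(\lfloor r'/4\rfloor P)$ at $r'$ other rational places. By the Riemann–Roch theorem, this code has dimension $k'\ge r'/4-r'/15\ge r'/6$. Linear combinations of products lie in $\mathcal L(2\lfloor r'/4\rfloor P)$, whose nonzero elements have at most $r'/2$ zeros. So (6) holds.

For $s\ne0$, let $h_s(\xi)=\operatorname{Tr}\langle\xi,s\rangle\in\mathbb F_2$. These are distinct nonzero $\mathbb F_2$-linear forms, so they are pairwise independent with mean $1/2$.

Put $N=8N'$ and fix a basis of $\mathbb F_{256}$ over $\mathbb F_2$. Each of the eight bits of a coordinate of $U$ is an $\mathbb F_2$-bilinear form in $N$ bits determined by $\xi$ and $N$ bits determined by $s$. It can therefore be written as $u(\xi)^\top u'(s)\bmod2$ with $u,u'\in\{0,1\}^N$. By (6), this gives an $(r,N,2,1/16)$-sketch with $r=8r'$. The family has $S=2^{Nk'}-1\ge2^{rN/48}-1$ members.

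Choose $h$ so that $r_0/16<r\le r_0$. Let $N$ be the largest multiple of $8$ that is at most

$$
\min\big\{10^{-4}\varepsilon^{-1/2},\ \sqrt{d/(5r_0)}\big\}.
$$

Then $(4N)^r\le\varepsilon^{-r_0}=m$, $5rN^2\le d$, and $\rho/400\ge10^{-8}N^{-2}\ge\varepsilon$. A sample of the LP in Lemma 2 is a fixed function of $(\xi,h_s(\xi))$. Hence a statistical query learner for the LP gives one for the family at the same cost. Since

$$
rN=\Omega\big(\min\{r_0/\sqrt\varepsilon,\ \sqrt{dr_0}\}\big),
$$

Lemma 4 proves (a).

*Part (b).* Choose a prime $q\in[\varepsilon^{-1/8},2\varepsilon^{-1/8}]$. Let $r=r'=\lfloor r_0\rfloor$ and $N=N'=\lfloor\sqrt{d/(5r)}\rfloor$. Since $r\le d\le q$, there is a Reed–Solomon code over $\mathbb F_q$ of length $r$ and dimension $k'=\lceil r/4\rceil$. Products of its polynomials have degree less than $r/2$, so (6) holds.

Let $h_s(\xi)$ indicate that $\langle\xi,s\rangle\in\{0,\dots,\lfloor q/2\rfloor-1\}$, with one nonzero $s$ chosen from each line through the origin. These $S\ge q^{Nk'-1}$ functions are pairwise independent, with common mean in $[1/3,1/2]$. Integer representatives give an $(r,N,q,1/2)$-sketch.

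We have $Nq^2\le4\varepsilon^{-3/8}$ and $q^4N^2\le16\varepsilon^{-5/8}$. For small $\varepsilon$, it follows that $(Nq^2)^r\le m$ and $\varepsilon\le\rho/400$. Also $5rN^2\le d$, so Lemma 2 applies. Finally,

$$
\ln S=\Omega(rN\lambda)=\Omega\big(\sqrt{d\lambda\ln m}\big),
$$

and Lemma 4 proves (b). ∎

### A.7 Proof of Proposition 5

Given a challenge sample $(g,b)$, draw a uniform bit $y$ and set

$$
\xi=\big(g,\ b+y\lfloor Q/2\rfloor\bmod Q\big).
$$

Let $\bar s=(-s\bmod Q,\,1)$. Regard $\xi$ and $\bar s$ as vectors in $\{0,\dots,Q-1\}^{L+1}$, and let $h_s(\xi)$ indicate that $\xi^\top\bar s\bmod Q$ lies in $[Q/4,3Q/4]$. For LWE samples, $h_s(\xi)=y$. For uniform samples, $y$ is independent of $\xi$.

Suppose this family has an efficiently computable sketch for which the LP of Lemma 2 fits the learner's parameters. Give the learner the samples $(z(\xi),X,\rho y)$, which can be formed without knowing $s$. Test the thresholded policy on a large constant number of fresh samples, enforcing the time limit throughout. Accept if its error is below $0.3$.

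For LWE samples, the policy has error at most $1/10$ with probability at least $2/3$. For uniform samples, every predictor has error $1/2$. The test therefore has advantage at least $1/2$, and its running time is that of the learner times $\operatorname{poly}(L)$. It remains to construct the sketches.

*Part (a).* Let $a_*=\min\{a_1+a_2/2,\ (a_1+a_3)/2\}$ and $\vartheta=a_1/a_*\in(0,1)$. Given $L$, take $K=\lceil L^{(1+\gamma)/a_*}\rceil$. Then $E=\Theta(L^{1+\gamma})$ and

$$
\ln m=\Theta\big(L^{\vartheta(1+\gamma)}\big),\qquad1/\varepsilon=\Omega\big(L^{2(1-\vartheta)(1+\gamma)}\big),\qquad d=\Omega\big(L^{(2-\vartheta)(1+\gamma)}\big).\tag{7}
$$

Fix an integer $t$ with $4/t<2(1-\vartheta)\gamma$, and put $h=\lceil L^{\vartheta/t}\rceil$. For large $L$, the prime number theorem provides a constant number $b_0$ of distinct primes in $(4th,8th]$ whose product exceeds $(L+1)Q^2$.

Pad $\xi$ and $\bar s$ with zeros and split each into $N=\lceil(L+1)/h^t\rceil$ blocks, with the entries of a block indexed by $\{0,\dots,h-1\}^t$. Modulo each prime, extend each block to a $t$-variate polynomial of degree less than $h$ in every variable. The sketch has one coordinate for each prime and each point of the grid $\{0,\dots,4th-1\}^t$. Its two vectors list the values, at that point, of the $N$ polynomials of $\xi$ and of the $N$ polynomials of $\bar s$.

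Modulo a given prime, the corresponding coordinates of $J(\xi,s)$ are the values of one polynomial of total degree less than $2th$. Its values on $\{0,\dots,h-1\}^t$ sum to $\xi^\top\bar s$.

Suppose $h_s(\xi)\ne h_s(\xi')$. Then $\xi^\top\bar s$ and $\xi'^\top\bar s$ are distinct integers in $[0,(L+1)Q^2]$, so they differ modulo one of the primes. The two polynomials for that prime are distinct. By the Schwartz–Zippel lemma, they differ on at least half of the grid. We obtain a polynomial-time sketch with

$$
r=b_0(4th)^t=O(L^\vartheta),\quad N=O(L^{1-\vartheta}),\quad q=8th=O(L^{1/t}),\quad\kappa=\frac1{2b_0}.
$$

The LP of Lemma 2 then has $\exp(O(L^\vartheta\ln L))$ constraints and context dimension $O(L^{2-\vartheta})$, and $400/\rho=O(L^{2(1-\vartheta)+4/t})$. By (7), it fits the learner's parameters for large $L$. A learner with time $\exp(E^{1-\gamma})$ would give a distinguisher with time $\exp(O(L^{1-\gamma^2}))$, contradicting Assumption 2.

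*Part (b).* The vectors $\xi$ and $\bar s$ themselves form a $(1,L+1,Q,1)$-sketch. Lemma 2 gives $p=\Theta(L^2)$, with the number of constraints and $400/\rho$ both at most $p^C$ for a constant $C$. A learner with time $\exp(p^{1/2-\gamma})$ would give a distinguisher with time $\exp(O(L^{1-2\gamma}))$, again contradicting Assumption 2. ∎
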